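# Active Learning on Convex Surfaces with Very Small Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active learning of general halfspaces when the data are bounded and only sampled instances can be labeled. Friedman gave a bound of $O(d\log(d/(A\epsilon)))$ labels for distributions on the unit ball whose support contains the sphere, where $A$ is the margin and one instance of each label is known. We reduce the dependence on the margin exponentially, to $O(d\log(d/\epsilon)+d\log\log(1/A))$ labels. The hypothesis is still approximately correct with probability one. The result extends to every convex surface if the two starting instances have a margin.

We also show that the double logarithm is necessary, even for randomized learners that may label any point of the ball. The bounds agree up to an absolute constant over a wide range of parameters.

## 1 Introduction

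A margin assumption lets an active learner control its error by estimating the parameters of the target. A learner that does this pays for about $\log(1/A)$ bits of each of $d$ parameters. In this paper we show that almost all of these bits are unnecessary. It is enough to find the orders of magnitude of certain values of the target, together with a few leading bits, and this can be done from labels on the surface of the instance space.

For halfspaces through the origin, about $d\log(1/\epsilon)$ labels suffice under uniform and log-concave distributions [BBZ07, BL13]. For general halfspaces $\Omega(1/\epsilon)$ labels may be needed [Das04], although exponential rates return if the constants may depend on the target [BHW08]. Friedman [Fri] replaced this dependence by a dependence on the margin. His Theorems 12 and 13 give $O(d\log(d/(A\epsilon)))$ labels on the ball and the sphere, starting from one positive and one negative instance. (We omit a diameter parameter inside his logarithm.)

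Later work removed the margin for learners that can look anywhere in $\mathbb R^d$. Hopkins, Kane, Lovett and Mahajan [HKLM20] use $O(d\log^2 d\,\log(d/(\epsilon\delta)))$ synthesized queries, where $\delta$ is the failure probability. Sharma [Sha26] uses $O(d\log^3 d\,\log(d/(\epsilon\delta)))$ labels of sampled instances, provided the support is all of $\mathbb R^d$ and hyperplanes have no mass. For general halfspaces these methods do not apply when queries are confined to a bounded support. To our knowledge, Friedman's bound has remained the best one in his setting.

We prove that in this setting
$$O\big(d\log(d/\epsilon)+d\log\log(1/A)\big)$$
labels suffice (Theorem 11). Thus a margin as small as $2^{-\mathrm{poly}(d/\epsilon)}$ costs only a constant factor. For example, at $A=2^{-d}$ and $\epsilon=1/d$ the bound falls from $O(d^2)$ to the optimal $O(d\log d)$. The sphere can be replaced by any convex surface, with no smoothness or curvature assumption (Theorem 9). The margin of the two starting instances then enters through the same double logarithm.

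We also prove a lower bound (Theorem 13) of
$$\Omega\Big(d\log(1/\epsilon)+\ell\cdot\min\Big\{d,\frac{\log(1/\epsilon)}{\log \ell}\Big\}\Big),\qquad \ell=\min\{\log\log(1/A),\,1/\epsilon\}.$$
So, in contrast with [HKLM20, Sha26], the margin cannot be removed on a bounded support, and the double logarithm is its correct order.

The main step is a dichotomy. For any distribution over candidate hypotheses, either one point of the surface cuts off a constant fraction of the candidates on each side, or most candidates agree, up to small relative error, on all the values that matter.

Several ingredients come from earlier work. Eliminating pairs of distant hypotheses is Dasgupta's splitting method [Das05]. Locating a hyperplane by searching between oppositely labeled points goes back to Baum [Bau91]. Measuring values against a reference point, and testing many points with one random combination, are used in [HKLM20]. Replacing a query by a nearby sample appears in [Fri, Sha26]. Our lower bound builds on the hidden caps of [Das04]. It is also related to an example in [Sha26] with arbitrarily small tilts of a hyperplane that carries mass.

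Section 2 develops the theory for finite sets of instances. Section 3 applies it to distributions and proves the lower bounds, and Section 4 concludes.

## 2 General Theory

Let $d\ge2$ and let the instance space $K$ be a compact convex subset of the unit ball $B^d$ with nonempty interior. Let $D$ be a distribution on $K$. Its support is the set of points all of whose neighborhoods have positive probability (the "smooth support" of [Fri]). The target is an affine function $\varphi(x)=v\cdot x-v_0$ with $\|v\|=1$. An instance is positive if $\varphi(x)\ge0$ and negative otherwise.

A learner may draw any finite number of unlabeled instances from $D$ and may request labels of instances it has drawn. Logarithms are to base 2, and all implied constants are absolute. The next two definitions follow [Fri].

**Definition 1** *For given $K$ and $D$, the sure sample complexity is the least $T$ such that some learner, labeling at most $T$ instances, returns a halfspace of error at most $\epsilon$ with probability one.*

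**Definition 2** *The target has margin $A$ if $\Pr_D[|\varphi(x)|\le t]\le t/A$ for all $t>0$.*

We take $\epsilon\le1/2$ and $A\le1/4$, both known to the learner. In Definition 1 the distribution is part of the problem. We will also treat the case where it is unknown.

### 2.1 Small Margins

Throughout this section we fix $0<\gamma\le1/4$, two points $a,b\in\partial K$, and a set $X\subset K$ of $n\ge2$ points. Let
$$F=\{f \text{ affine} : |f|\le1 \text{ on } K,\ f(a)\ge\gamma,\ f(b)\le-\gamma\}.$$
This is a compact set, which we assume is nonempty. For $f\in F$ put $\bar f=f/|f(b)|$, so that $|f|\le|\bar f|\le1/\gamma$ on $K$.

For now the learner may query any point of $\partial K\cup X$. An answer $s\in\{-1,+1\}$ at $x$ is *valid* for $f$ if $sf(x)\ge0$. Both answers are valid at a zero of $f$, which will later let us replace queries by samples. The goal is to find the sign of $f(x)$ at every $x\in X$ with $|f(x)|\ge\gamma$.

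Let $Y\subset\partial K$ consist of $a$, $b$, and the endpoints of all chords of $K$ through two points of $X$. Put $N=|Y|\le n^2+2$. We first show that a rough relative approximation on $Y$ orders $X$ correctly.

**Theorem 3** *Suppose that $f,g\in F$ satisfy*
$$|\bar g(y)-\bar f(y)|\le(|\bar f(y)|+\gamma)/4\quad\text{for all }y\in Y.\tag{1}$$
*Let $x,x'\in X$. If $f(x)\ge\gamma$ and $f(x')\le0$, or if $f(x)\ge0$ and $f(x')\le-\gamma$, then $g(x)>g(x')$.*

Proof: Let $p,p'$ be the endpoints of the chord through $x,x'$, with $p$ on the side of $x$. In the first case $\bar f(p)\ge\gamma$ and $\bar f(p')\le0$. By (1), $\bar g(p)\ge\gamma/2$ and $\bar g(p')\le\gamma/4$. Hence $g$ increases strictly from $p'$ to $p$. The second case is symmetric. QED

Once (1) holds, a binary search in $X$ will finish the task. We now work toward (1) using only queries on $\partial K$.

### 2.2 Comparing Ratios from the Surface

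If $f(y)>0>f(o)$, the natural way to test the ratio $f(y)/|f(o)|$ is to query a point between $y$ and $o$. That point is usually not on the surface. The next lemma uses two surface arcs from $y$ to $o$ in its place.

**Lemma 4** *Let $y,o\in\partial K$ be distinct, let $0<\eta,\theta\le1/2$, and write $R(f)=f(y)/|f(o)|$. There is a set $G(y,o)\subset\partial K$ of $O(\eta^{-1}\log(1/(\eta\theta)))$ points with the following property. Let $t>0$ and let $\mu_1,\mu_2$ be finitely supported distributions on affine functions such that*

- *every $f$ in the support of $\mu_1$ has $|f|\le1$ on $K$, $f(y)\ge\theta$, $f(o)\le-\theta$ and $R(f)\ge(1+\eta)t$;*
- *every $g$ in the support of $\mu_2$ has $g(o)<0$ and $R(g)\le t$.*

*Then some $x\in G(y,o)$ has $\mu_1[f(x)>0]\ge1/2$ and $\mu_2[g(x)<0]\ge1/2$.*

Proof: Note that $\theta\le R\le1/\theta$ on the support of $\mu_1$.

Suppose first that the segment $[y,o]$ lies in $\partial K$. Take the points $(y+so)/(1+s)$ with $s=(\theta/2)(1+\eta/2)^j\le1/\theta$, $j\ge0$. We may increase $t$ until $(1+\eta)t$ is the least value of $R$ on the support of $\mu_1$. Then one of these $s$ lies strictly between $t$ and $(1+\eta)t$, and its point works.

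Otherwise the open segment lies in the interior of $K$. Fix a two-dimensional plane through $y$ and $o$. It meets $\partial K$ in a closed convex curve, which $y$ and $o$ divide into two open arcs $\Gamma_+$ and $\Gamma_-$. Order both arcs from $y$ to $o$.

*Coordinates.* Supporting lines at $o$ and $y$ give affine functions $\alpha_1,\alpha_2$ on the plane, nonnegative on the section of $K$, with
$$\alpha_1(y)=\alpha_2(o)=1,\qquad \alpha_1(o)=\alpha_2(y)=0.$$
Let $\tau$ be an affine function on the plane that vanishes at $y$ and $o$ and is positive on $\Gamma_+$. On this plane every affine $f$ equals $f(y)\alpha_1+f(o)\alpha_2+\kappa_f\tau$ for some number $\kappa_f$. With $u_i=\alpha_i/|\tau|$ we get
$$f/|\tau|=f(y)u_1+f(o)u_2\pm\kappa_f\quad\text{on }\Gamma_\pm.\tag{2}$$

The function $u_1$ depends only on the direction from $o$, and does so monotonically. By convexity it is therefore nonincreasing along each arc. It is continuous and tends to infinity at $y$. Likewise $u_2$ is continuous, nondecreasing, and tends to infinity at $o$. So each $\Gamma_\pm$ has a point $r_\pm$ where $u_1$ and $u_2$ take a common value $\sigma_\pm$. On that arc,
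$$\min(u_1,u_2)\le\sigma_\pm\le\max(u_1,u_2).$$

The function $1-\alpha_1-\alpha_2$ is a multiple of $\tau$, so $\alpha_1+\alpha_2\ge1$ on one of the arcs. At the point $r\in\{r_+,r_-\}$ of that arc, $\alpha_1(r)=\alpha_2(r)\ge1/2$. We may thus scale $\tau$ so that $\max(\sigma_+,\sigma_-)=1$, and then $|\tau(r)|\ge1/2$.

*Crossing points.* Let $f$ be in the support of $\mu_1$. Evaluating (2) at $r$ gives $|\kappa_f|\le3$. The zero line of $f$ meets the curve in exactly two points, $p_f\in\Gamma_+$ and $q_f\in\Gamma_-$, and $f$ is positive before them. At each of these points one of $u_1,u_2$ is at most 1, so by (2) both are at most $4/\theta$.

Put $U_i=u_i(p_f)+u_i(q_f)$. Adding (2) at the two points gives $R(f)=U_2/U_1$. Since $U_1+U_2\ge1$, it follows that $U_1,U_2\ge\theta/2$.

*The set.* Let $\zeta=\eta/30$. Call the numbers $\zeta\theta(1+\zeta)^j$, $j\ge0$, *levels*, stopping at the first one above $4/\theta$. For each arc, each $i$, and each level that $u_i$ attains on the arc, put one point attaining it into $G(y,o)$. This set has the stated size.

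*The query.* Let $p$ be the first point of $\Gamma_+$ with $\mu_1[p_f\le p]>1/2$, and define $q\in\Gamma_-$ in the same way. The two events intersect, so some $f_0$ in the support has $p_{f_0}\le p$ and $q_{f_0}\le q$. By the choice of $p$ and $q$,
$$\mu_1[p_f\ge p_{f_0}]\ge1/2,\qquad \mu_1[q_f\ge q_{f_0}]\ge1/2.$$
Let $p',q'$ be the last points of $G(y,o)$ strictly before $p_{f_0},q_{f_0}$ on their arcs. They exist because $u_1$ attains the top level earlier on each arc. At each of $p',q'$, the function $f$ is positive with $\mu_1$-probability at least $1/2$.

No level lies strictly between $u_i(p')$ and $u_i(p_{f_0})$. Hence the larger of the two is at most $1+\zeta$ times the smaller, plus $\zeta\theta$. The same holds on $\Gamma_-$. Let $U_i$ refer to $f_0$ and put $U_i'=u_i(p')+u_i(q')$. Since $2\zeta\theta\le4\zeta U_i$,
$$\frac{U_2'}{U_1'}\ge\frac{1-4\zeta}{(1+\zeta)(1+5\zeta)}R(f_0)\ge(1-\eta/3)(1+\eta)t>t.$$
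For $g$ in the support of $\mu_2$, equation (2) now gives
$$\frac{g(p')}{|\tau(p')|}+\frac{g(q')}{|\tau(q')|}=|g(o)|\,\big(R(g)U_1'-U_2')<0.$$
So every such $g$ is negative at $p'$ or at $q'$, and one of these two points works. QED

### 2.3 Finding a Balanced Query

Set
$$c=1/400,\qquad \eta=10^{-5}N^{-2},\qquad \theta=\eta\gamma^3/2.$$
Let $G$ be the union of the sets $G(y,o)$ over $o\in\{a,b\}$ and $y\in Y\setminus\{o\}$. Let $\mathcal T$ consist of $0$ and the numbers $\pm\eta\gamma(1+\eta)^j$, $j\ge0$, stopping at the first magnitude above $1/\gamma$.

Partition $F$ into *cells* according to the signs, in $\{-,0,+\}$, of the quantities
$$f(x)\quad(x\in G),\qquad\qquad f(y)+tf(b)\quad(y\in Y,\ t\in\mathcal T).$$
These are $m=O(N^3\log(N/\gamma))$ linear forms in $d+1$ variables. By the standard count of faces in a hyperplane arrangement, the number $M$ of cells is at most $\sum_{i\le d+1}2^i\binom mi\le(2m+1)^{d+1}$. Thus
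$$\log M=O\big(d\log n+d\log\log(1/\gamma)\big).\tag{3}$$
If $f$ and $g$ share a cell, then $\bar f(y)$ and $\bar g(y)$ lie in one closed interval between consecutive points of $\mathcal T$. Therefore
$$|\bar g(y)-\bar f(y)|\le\eta(|\bar f(y)|+\gamma)\quad\text{for all }y\in Y.\tag{4}$$
Fix a representative of each cell. We identify a distribution on cells with the corresponding distribution on representatives.

**Definition 5** *A point $q$ splits a distribution $\mu$ on cells if the cells whose members all have $f(q)>0$ have mass at least $c$, and so do the cells whose members all have $f(q)<0$.*

**Theorem 6** *If no point of $\partial K$ splits $\mu$, then there are numbers $t_y$, $y\in Y$, such that*
$$\mu\big[\,|\bar f(y)-t_y|\le(|t_y|+\gamma)/20\ \text{ for all }y\in Y\big]>1/2.$$

Proof: We first show that each value $\bar f(y)$ is concentrated. A union bound over $Y$ would lose too much. So we next show that a sum of deviations can be tested by one surface query, and then use a random sum.

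*Step 1: single values.* Put
$$Z_y^+=\frac{\max(f(y),0)}{|f(b)|},\qquad Z_y^-=\frac{\max(-f(y),0)}{f(a)},$$
so that $\bar f(y)=Z_y^+-Z_y^-Z_a^+$. Let $Z$ be any of the variables $Z_y^\pm$. Let $s$ be the least number with $\mu[Z\le s]\ge2c$, and let $t=\max(s,\theta/\gamma)$.

Suppose that $\mu[Z\ge(1+\eta)t]\ge2c$. Condition $\mu$ on this event and on $Z\le s$ to get $\mu_1$ and $\mu_2$. Lemma 4 applies to them, with $o=b$ for $Z_y^+$, and with $o=a$ and $-f$ in place of $f$ for $Z_y^-$. Signs on $G$ are constant on cells, so the resulting point splits $\mu$, a contradiction. Hence, with probability at least $1-4c$,
$$s\le Z\le(1+\eta)\max(s,\theta/\gamma).$$

Fix $y$. With probability at least $1-12c$ this holds for all three of $Z_y^+$, $Z_y^-$ and $Z_a^+$. We have $\theta/\gamma\le\gamma\le Z_a^+\le1/\gamma$ and $2\theta/\gamma^2=\eta\gamma$. So on this event each of $Z_y^+$ and $Z_y^-Z_a^+$ lies in a fixed interval of the form $[s',(1+3\eta)s'+\eta\gamma]$ with $s'\ge0$. Let $t_y$ be the value of $\bar f(y)$ at any one representative in the event. Throughout the event, $|\bar f(y)-t_y|\le3\eta|t_y|+2\eta\gamma$.

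Define weights and normalized deviations by
$$w_y=\frac1{|t_y|+\gamma},\qquad e_y(f)=w_y(\bar f(y)-t_y).$$
We have shown that
$$\mu[|e_y|>3\eta]\le12c\quad\text{for every }y\in Y.\tag{5}$$
Also $t_a\ge\gamma$ and $t_b=-1$.

*Step 2: sums.* For $S\subset Y$ put $E_S=\sum_{y\in S}e_y$ and $m_S=\max_{y\in S}|e_y|$, with $m_\emptyset=0$. Let $\Delta=100N\eta$. We claim that for every $S$ and every $\lambda\in[-1,1]$,
$$\min\Big\{\mu\big[E_S-\lambda\ge\Delta(1+m_S)\big],\ \mu\big[E_S-\lambda\le-\Delta(1+m_S)\big]\Big\}<25c.\tag{6}$$

Write $\hat x=(x,1)$ and regard affine functions as linear functions on $\mathbb R^{d+1}$. Let $\hat K=\{s\hat x:s\ge0,\ x\in K\}$, and call the last coordinate of a vector its *height*. Let $y_0\in Y$ have the largest weight, and call this weight $w_0$.

For real $T$ define $\omega(T)\in\hat K$ to be $T\hat b$ if $T\ge0$ and $(|T|/t_a)\hat a$ if $T<0$. Since $1\le2w_b$ and $1/t_a\le2w_a$, its height is at most $2|T|w_0$, and every $g\in F$ satisfies
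$$|\bar g(\omega(T))+T|\le2|T|\,|e_a(g)|.$$
Take $T=\lambda+\sum_{y\in S}w_yt_y$, so that $|T|\le2N$, and consider the following two vectors in $\hat K$:
$$\xi=\sum_{y\in S}w_y\hat y+\omega(T),\qquad z=w_0\big(\hat y_0+\omega(t_{y_0})\big).$$
The height of $\xi$ is at most $5Nw_0$ and that of $z$ is at least $w_0$. Moreover
$$|\bar g(\xi)-(E_S(g)-\lambda)|\le4N|e_a(g)|,\qquad |\bar g(z)|\le|e_{y_0}(g)|+2|e_a(g)|.$$

Thus $\xi$ tests the sum, and typical candidates nearly vanish at $z$. We use $z$ to move $\xi$ to the surface. Let $\kappa\ge0$ be the largest number with $\xi-\kappa z\in\hat K$. Comparing heights gives $\kappa\le5N$. By maximality $\xi-\kappa z=s\hat q$ for some $s\ge0$ and $q\in\partial K$. Therefore
$$|s\bar g(q)-(E_S(g)-\lambda)|\le14N|e_a(g)|+5N|e_{y_0}(g)|.$$

By (5), the representatives $f$ with $|e_a(f)|,|e_{y_0}(f)|\le3\eta$ have mass at least $1-24c$. Let $g$ be any member of the cell of such an $f$. By (4), $|e_y(g)-e_y(f)|\le\eta(1+|e_y(f)|)$ for all $y$. In particular $|e_a(g)|,|e_{y_0}(g)|\le5\eta$, and
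$$|s\bar g(q)-(E_S(f)-\lambda)|\le95N\eta+N\eta(1+m_S(f))<\Delta(1+m_S(f)).$$
If both events in (6) had mass at least $25c$, this would force $s>0$ and $q$ would split $\mu$. This proves (6).

*Step 3: all values at once.* Suppose the conclusion of the theorem fails for these $t_y$, so that $\mu[m_Y>1/20]\ge1/2$. By (5), adding one point to $S$ increases $\mu[m_S>1/20]$ by at most $12c$. So there is $Y'\subset Y$ for which the event $\Omega=\{m_{Y'}\le1/20\}$ satisfies
$$3/4-12c\le\mu(\Omega)\le3/4.$$
We prove by induction on $|S|$ that every $S\subset Y'$ satisfies
$$\mu\big(\Omega\cap\{|E_S|\le5|S|\Delta\}\big)\ge1/2,\tag{7}$$
$$\mu\big[|E_S|\ge(5|S|+3+m_S)\Delta\big]<50c.\tag{8}$$

The empty set satisfies (7). Suppose that $S$ does. Take $\lambda=(5|S|+2)\Delta$, which is below 1 since $N\Delta=10^{-3}$. The second event in (6) contains the event in (7), so the first has mass below $25c$. The symmetric argument with $-\lambda$ bounds the other tail, and (8) follows for $S$.

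Now let $y\in Y'\setminus S$. Remove from $\Omega$ the event in (8) and the event $|e_y|>3\eta$. What remains has mass at least $3/4-74c>1/2$, and there $|E_{S\cup\{y\}}|\le(5|S|+5)\Delta$. So $S\cup\{y\}$ satisfies (7), completing the induction.

Finally, choose $S$ uniformly among the subsets of $Y'$. Fix a representative $f\notin\Omega$ and put $m'=m_{Y'}(f)>1/20$. Including or omitting a point that attains this maximum changes $E_S(f)$ by $m'$. So with probability at least $1/2$,
$$|E_S(f)|\ge m'/2>0.007+0.001m'\ge(5N+3+m')\Delta.$$
The average over $S$ of the left side of (8) is therefore at least $\frac14\cdot\frac12=50c$, a contradiction. QED

### 2.4 Applying the Splitting Method

Call two cells *far* if their representatives $f,g$ satisfy
$$|\bar f(y)-\bar g(y)|>\big(\min(|\bar f(y)|,|\bar g(y)|)+\gamma\big)/8\quad\text{for some }y\in Y.$$

**Surface Splitting Algorithm**

1. Declare every cell alive.
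2. While two live cells are far:
   - (a) Let $\mu$ be the distribution of a uniformly random member of a uniformly random far pair of live cells.
   - (b) Query a point $q\in\partial K$ that splits $\mu$, and let $s$ be the answer.
   - (c) Delete every cell all of whose members have $sf(q)<0$.
3. Let $g$ represent a live cell. Order $X$ so that $g(x_1)\le\dots\le g(x_n)$. Put $g_i=g(x_i)$, $g_0=g_1-1$ and $g_{n+1}=g_n+1$.
4. Regard index $0$ as answered $-1$ and index $n+1$ as answered $+1$. By bisection on $X$, find $j$ such that $j$ is answered $-1$ and $j+1$ is answered $+1$.
5. Return $h=g-(g_j+g_{j+1})/2$.

The algorithm is deterministic, since $\mu$ is computed and never sampled.

**Theorem 7** *The algorithm makes $O(d\log n+d\log\log(1/\gamma))$ queries, all in $\partial K\cup X$. If the answers are valid for $f\in F$, then $f(x)h(x)>0$ at every $x\in X$ with $|f(x)|\ge\gamma$.*

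Proof: We first check that step 2(b) is possible. Otherwise the event in Theorem 6 has mass above $1/2$, so it contains both members $f_1,f_2$ of some far pair. But then, for every $y$,
$$|\bar f_1(y)-\bar f_2(y)|\le\frac{|t_y|+\gamma}{10}\le\frac2{19}\big(\min(|\bar f_1(y)|,|\bar f_2(y)|)+\gamma\big),$$
so the pair is not far.

Either answer deletes cells of mass at least $c$ and leaves some cell alive. It therefore destroys at least a fraction $c$ of the far pairs. The loop ends after $O(\log M)$ queries, and step 4 uses $O(\log n)$ more. The bound follows from (3).

Valid answers never delete the cell of $f$. At the end this cell is not far from that of $g$. Together with (4), this gives
$$|\bar g(y)-\bar f(y)|\le\big((1+\eta)/8+\eta\big)(|\bar f(y)|+\gamma),$$
which implies (1). Let $x\in X$ have $f(x)\ge\gamma$. Then $g(x)>g_j$, by Theorem 3 if $j\ge1$ and trivially if $j=0$. So also $g(x)\ge g_{j+1}$, and $h(x)>0$. The case $f(x)\le-\gamma$ is symmetric. QED

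## 3 Applications

We return to learners that can label only what they sample. Say that a query at $x$ is *answered within $\rho$* if we draw instances until one lies within distance $\rho$ of $x$, and use its label. When $x$ is in the support of $D$, this ends with probability one.

**Lemma 8** *There is $\rho>0$, depending only on $K,a,b,\gamma,X$, such that the conclusion of Theorem 7 holds for every 1-Lipschitz target $f\in F$ when all queries are answered within $\rho$.*

Proof: The algorithm is a finite decision tree. Consider a leaf with queries $q_i$, answers $s_i$ and output $h$. The set of $f\in F$ such that some $x\in X$ has $|f(x)|\ge\gamma$ and $f(x)h(x)\le0$ is compact. By Theorem 7, the continuous function $\min_i s_if(q_i)$ is negative on this set. Choose $\rho$ so that it is below $-\rho$ there, for every leaf. Answers within $\rho$ satisfy $s_if(q_i)\ge-\rho$, so they cannot lead to a leaf that is wrong for $f$. QED

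**Theorem 9** *Suppose that the support of $D$ contains $\partial K$ and that the target has margin $A$. Suppose the learner is given $\gamma_0\in(0,1]$ and points $a,b\in K$ with $\varphi(a)\ge\gamma_0$ and $\varphi(b)\le-\gamma_0$. Then the sure sample complexity is*
$$O\big(d\log(d/\epsilon)+d\log\log(1/(A\gamma_0))\big).$$
*A learner that knows $K$ but not $D$ achieves error at most $\epsilon$ with probability $1-\delta$, for any $0<\delta\le1/4$, with $O(d\log\log(1/\delta))$ additional labels.*

Proof: Replace $a,b$ by the endpoints of the chord through them, which preserves the hypotheses. Put $f=\varphi/2$ and $\gamma=\min(\gamma_0/2,A\epsilon/4)$. The target hyperplane meets $K\subset B^d$, so $|f|\le1$ on $K$ and $f\in F$.

We use the $\epsilon$-net theorem [HW87, BEHW89] for intersections of two closed halfspaces, a class of VC dimension $O(d)$. It says that with probability at least $1-\delta$, a sample of size $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ meets every such intersection of mass at least $\epsilon/4$. In particular, the support of $D$ contains a set $X$ of $O((d/\epsilon)\log(1/\epsilon))$ points with this property. If $D$ is given, fix such an $X$. Otherwise let $X$ be the sample.

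Run the algorithm, answering queries as in Lemma 8, and return $\{h\ge0\}$. Its errors lie in
$$\{|f|<\gamma\}\ \cup\ \{f\ge\gamma,\ h\le0\}\ \cup\ \{f\le-\gamma,\ h\ge0\}.$$
The first set has mass at most $2\gamma/A\le\epsilon/2$. The other two miss $X$, so each has mass below $\epsilon/4$. Theorem 7 gives the number of labels. QED

On the ball the starting instances need no margin, and the assumption made in [Fri] is enough.

**Assumption 1** *The learner is given one positive and one negative instance.*

**Lemma 10** *Let $K=B^d$, let the support of $D$ contain the unit sphere, and let the target have margin $A$. Under Assumption 1, with at most $8d$ labels the learner can find either a halfspace of error at most $\epsilon$, or points $a',b'\in B^d$ with $\varphi(a')\ge\gamma_0$ and $\varphi(b')\le-\gamma_0$, where $\gamma_0=2^{-20}(A\epsilon)^4d^{-7}$.*

Proof: Extend the segment between the two instances to a chord. This gives a unit vector $a$ with $\varphi(a)\ge0$. Let $H=1-v_0$ be the maximum of $\varphi$ on the ball, and let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $a^\perp$. For $0<s\le1$ let $P(s)$ consist of $-a$ and the unit vectors
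$$x_i^\pm=\frac{(1-s^2)a\pm2su_i}{1+s^2}.$$
They satisfy
$$(1+s^2)\varphi(x_i^\pm)=\varphi(a)\pm2s\,v\cdot u_i+s^2\varphi(-a).$$
We need two facts.

(i) *If $H\ge4ds$, then $\varphi\ge s^2$ at some point of $P(s)$.* Indeed, $H\le\max(\varphi(a),\varphi(-a))+\sum_i|v\cdot u_i|$. So $\varphi(-a)\ge2ds$, or $\varphi(a)\ge2ds\ge4s^2$, or some $|v\cdot u_i|\ge2s$. In the first case use $-a$. In the others use the identity above and $\varphi(-a)\ge-2$.

(ii) *If $\varphi(x)\ge-s^2/4$ for some $x\in P(s)$, then $H\ge s^2/8$.* Indeed, the midpoint of $a$ and $x$ has norm at most $(1+s^2)^{-1/2}\le1-s^2/4$, and $\varphi\ge-s^2/8$ there. Move from it a distance $s^2/4$ in direction $v$.

Let $s_1=A\epsilon/(4d)$ and answer the points of $P(s_1)$ within $s_1^2/4$. If no label is positive, then $H<A\epsilon$ by (i). The positive instances then have mass at most $\epsilon$, and we return a halfspace that misses the ball.

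Otherwise $H\ge s_1^2/8$ by (ii). Let $s_2=s_1^2/(32d)$ and answer the points of $P(s_2)$ within $s_2^2/2$. By (i), one of these labeled instances has $\varphi\ge s_2^2/2$. The average $a'$ of the positive ones therefore has $\varphi(a')\ge s_2^2/(4d)=\gamma_0$.

The same procedure for $-\varphi$, started at the other end of the chord, gives $b'$ or a constant classifier of error at most $\epsilon$. QED

Combining Lemma 10 with Theorem 9 gives our main result. It strengthens Theorems 12 and 13 of [Fri].

**Theorem 11** *Let $D$ be a distribution on $B^d$ whose support contains the unit sphere, and let the target have margin $A$. Under Assumption 1 the sure sample complexity is*
$$O\big(d\log(d/\epsilon)+d\log\log(1/A)\big).$$
*If $D$ is unknown, then $O(d\log(d/\epsilon)+d\log\log(1/(A\delta)))$ labels give error at most $\epsilon$ with probability $1-\delta$.*

### 3.1 Lower bounds

In this subsection the learner may be randomized, knows $D$, and may label any point of $B^d$. It *succeeds* if, for every target under consideration, it returns a classifier of error at most $\epsilon$ with probability at least $1/2$. All our targets are positive at $(0,\dots,0,1)$ and negative at its antipode, and these are the given instances. Let $\nu$ be the uniform distribution on either the sphere or the ball.

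The construction hides a small cap at an unknown scale. The learner must find the cap or its scale, and doing so only reveals where the next cap should be sought.

**Lemma 12** *Let $t\ge5$ and $1\le k\le d-2$ be integers. Suppose that $\epsilon<(16t)^{-k}/2$, $A\le d^{-1/2}$ and $\log(1/A)\ge k^28^t$. There is a distribution $D$ with a positive density with respect to $\nu$, and a family of targets with margin $A$, on which every successful learner needs at least $kt/4$ labels.*

Proof: Put
$$m=16t,\quad J=16\cdot2^t,\quad R_r=(4m)^{-r},\quad \Lambda=8/R_k^2,\quad \beta=\Lambda^{-kJ-1}.$$
Then $\log(1/\beta)\le51k^22^t\log(64t)\le k^28^t$, so $A\le\beta$.

*Nested spheres.* We index objects by words over $\{1,\dots,m\}$. Let $S_\emptyset$ be the equator $\{\|x\|=1,\ x_d=0\}$. Suppose that $w$ has length $r<k$ and that $S_w$ is a sphere of dimension $d-2-r\ge1$ and radius at least $R_r/2$.

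Choose $m$ equally spaced points $p_{w1},\dots,p_{wm}$ on a great circle of $S_w$. They are at least $8R_{r+1}$ apart. Put
$$g_{wi}(x)=p_{wi}\cdot x-1+R_{r+1}^2/2,\qquad S_{wi}=S_w\cap\{g_{wi}=0\}.$$
On the ball we have $|g_{wi}|\le2$ and
$$g_{wi}(x)\le(R_{r+1}^2-\|x-p_{wi}\|^2)/2,$$
with equality on the unit sphere. So $S_{wi}$ consists of the points of $S_w$ at distance $R_{r+1}$ from $p_{wi}$. It is a sphere of one lower dimension and radius at least $R_{r+1}/2$, and the construction continues. Call the points $p_w$ with $|w|=k$ *leaves*.

*Targets.* A target is given by a word $w=i_1\dots i_k$ and integers $j_r\in\{(r-1)J+1,\dots,rJ\}$. Write $w|r$ for the prefix of length $r$, and put
$$f_r(x)=x_d+\sum_{s\le r}\Lambda^{-j_s}g_{w|s}(x).$$
The target is $f=f_k$ divided by the norm of its gradient, which lies in $[1/2,2]$.

The intervals $I_j=[4\Lambda^{-j-1},3\Lambda^{-j}]$ are disjoint. On the ball, the terms with $s>r$ contribute at most $4\Lambda^{-j_r-1}$ in absolute value. Also $g_{w|r}\le-R_k^2=-8/\Lambda$ at distance more than $2R_r$ from $p_{w|r}$. Hence for $x\in B^d$,
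$$\|x-p_{w|r}\|>2R_r\quad\Longrightarrow\quad f_{r-1}(x)-f(x)\in I_{j_r}.\tag{9}$$

At its own leaf the target has $f(p_w)=\Lambda^{-j_k}R_k^2/2\ge4\beta$. Suppose that $w'$ first differs from $w$ at position $r$. Then $f_{r-1}(p_{w'})=0$ and $\|p_{w'}-p_{w|r}\|\ge7R_r$, so (9) gives $f(p_{w'})\le-4\beta$. Thus $p_w$ is the only positive leaf, and every leaf is at distance at least $2\beta$ from the target hyperplane.

*Distribution.* With probability $1/2$ draw from $\nu$. Otherwise choose a uniform leaf and draw from $\nu$ conditioned on lying within $\beta$ of it. For $d\ge3$, the one-dimensional marginals of $\nu$ have density at most $\sqrt d/2$. So every target has margin $\min(\beta,d^{-1/2})\ge A$. Targets with different words disagree on mass at least $m^{-k}>2\epsilon$, so an accurate output determines $w$.

*Counting labels.* Choose all the $i_r$ and $j_r$ independently and uniformly. Consider a successful learner that uses at most $T$ labels. Fix its random choices and unlabeled sample so that it determines $w$ with probability at least $1/2$. Let it make one further query, at the leaf it has determined.

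We answer its queries in stages $r=1,\dots,k$. At stage $r$ the pairs $(i_s,j_s)$ with $s<r$ have been disclosed, so $f_{r-1}$ is known. A *probe* of the current query $x$ tests whether
$$\|x-p_{w|r}\|\le2R_r\qquad\text{or}\qquad f_{r-1}(x)\in I_{j_r}.$$
If neither holds, we answer positive when $f_{r-1}(x)$ is above $I_{j_r}$ and negative when it is below. By (9) this is the true label. If either holds, we disclose $(i_r,j_r)$, end the stage, and probe the same $x$ at the next stage, if there is one. There are at most $T+k$ probes in all. If the learner determines $w$, its last query ends every remaining stage.

At the start of stage $r$, the pair $(i_r,j_r)$ is still uniform given the history. The possible first $t$ probes of the stage form a binary tree with fewer than $2^t$ nodes. Each node passes the second test for at most one value of $j_r$. For fixed $j_r$, the path followed until the stage ends is determined, and each of its nodes passes the first test for at most one value of $i_r$. So the stage ends within $t$ probes with probability at most $2^t/J+t/m=1/8$.

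By Markov's inequality, the probability that at least $k/2$ stages end so quickly is at most $1/4$. Hence for some target all stages end and more than $k/2$ of them take more than $t$ probes. This gives $T+k>kt/2$, so $T\ge kt/4$. QED

**Theorem 13** *Let $d\ge3$, $\epsilon\le1/100$ and $A\le\min(1/16,d^{-1/2})$, and put $\ell=\min\{\log\log(1/A),1/\epsilon\}$. There is a distribution with a positive density with respect to $\nu$, and a family of targets with margin $A$, on which every successful learner needs*
$$\Omega\Big(d\log(1/\epsilon)+\ell\cdot\min\Big\{d,\frac{\log(1/\epsilon)}{\log\ell}\Big\}\Big)$$
*labels.*

Proof: It suffices to prove the two terms separately.

For the first, take $D=\nu$ and $\varphi(x)=v\cdot x$, with $v$ uniform on the hemisphere $v_d>0$. These targets have margin $d^{-1/2}$. Two of them at angle $\psi$ disagree on mass $\psi/\pi$. So any one output is accurate only for $v$ in a cap of angular radius $2\pi\epsilon$. A cap of radius $\psi\le\pi/2$ covers at most a fraction $\frac12\sin^{d-1}\psi$ of the sphere. With its randomness fixed, a learner using $T$ labels has at most $2^T$ outputs. Success thus requires $2^T(2\pi\epsilon)^{d-1}\ge1/2$, so $T=\Omega(d\log(1/\epsilon))$.

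If $\ell\le100\log(1/\epsilon)$, this also covers the second term. Otherwise take
$$t=\lfloor\ell/64\rfloor,\qquad k=\min\{d-2,\ \lfloor\log(1/\epsilon)/\log\ell\rfloor\}.$$
Then $t\ge5$, $k\ge1$, $(16t)^k\le1/(4\epsilon)$ and $3t+2\log k\le\ell$. Lemma 12 applies and gives the second term. QED

In the range of Theorem 13, suppose also that $\epsilon\le1/d$ and $\log\log(1/A)\le\max\{\log(1/\epsilon),\epsilon^{-1/d}\}$. Then the worst-case sure sample complexity on the ball, and on the sphere, is
$$\Theta\big(d\log(1/\epsilon)+d\log\log(1/A)\big).$$
For each fixed $d\ge3$ the two bounds have the same order all the way up to $\log\log(1/A)=1/\epsilon$. Beyond that point $\Omega(1/\epsilon)$ labels are needed, as in passive learning.

### 3.2 Some comments on the support and the algorithm

Theorem 8 of [Fri] asserts a logarithmic bound under a different condition on the support. The hypotheses are $\{w\cdot x\le1\}$, with $w$ in a bounded convex set $W$, and each hyperplane $w\cdot x=1$ need only contain $d$ linearly independent points of the support. We have not used that theorem, because this condition is insufficient as stated.

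To see this, let $d=3$ and $m\ge3$, and let $W$ be the product of $[2,3]$ with the disc of radius 2. Let $D$ put mass $1/2$ uniformly on the tube formed by $[1/4,3/4]$ and the disc of radius $r=4^{-m}/32$. Let it put mass $1/(2m)$ on each point $(0,p_j)$, where $p_1,\dots,p_m$ are equally spaced on the unit circle. Every hyperplane in the class crosses the interior of the tube, so the condition holds. The targets $w=(w_1,\,p_j/\cos(\pi/m))$ have margin $\Omega(m^{-2})$. Take $w_1$ rational, so that the randomness of a sure learner can be fixed.

An adversary keeps an interval of possible values of $w_1$. On a query $x$ in the tube, it removes the values with $|w_1x_1-1|\le2r$, a range of length at most $16r$, and keeps the longer remaining piece. On that piece the label does not depend on $j$. In each of the first $m$ queries the length falls by a factor of at most 4. A query at $(0,p_j)$ is answered so as to rule out only that $j$. After $m-2$ labels two values of $j$ remain, and their targets disagree on mass at least $1/m$. So error $1/(3m)$ needs $m-1$ labels, while the asserted bound is $O(\log m)$.

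Our results concern labels only. The Surface Splitting Algorithm keeps exponentially many cells, and, as in [Fri], there is no uniform bound on the number of unlabeled instances. Unlike the algorithms of [Fri], our sure learner uses more of $D$ than its support. It does so only to choose the net $X$, and a random net costs a term doubly logarithmic in $1/\delta$.

## 4 Conclusions

When the support contains the surface of a convex instance space, the price of the margin in active learning is doubly logarithmic. On the ball and the sphere this price cannot be avoided. Exponentially small margins are thus as good as large ones, but a bounded support is provably less useful than the whole space.

Some gaps remain. We do not know whether $\log(d/\epsilon)$ can be replaced by $\log(1/\epsilon)$. When $\log\log(1/A)$ is much larger than both $\log(1/\epsilon)$ and $\epsilon^{-1/d}$, our bounds leave open its exact coefficient. It would also be valuable to attain Theorem 11 in polynomial time, and to extend it to the agnostic setting.
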